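\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\poly}{poly}

\title{The price of derandomizing adaptive\\ differentially private counting queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
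\maketitle

\begin{abstract}
Canonne, Su and Vadhan \cite{CSV25} showed that $d$ counting queries can be answered privately with far fewer than $d$ random bits, and Ghentiyala \cite{Ghe26} showed how to do so in polynomial time. Their queries are fixed in advance, whereas algorithms such as noisy gradient descent compute each query from the earlier answers. We determine the randomness complexity of $d$ adaptive counting queries when the program that chooses them is a black box and public randomness is free. For $(\varepsilon,\delta)$-differential privacy with polynomially small $\delta$, error $s\sqrt d/\varepsilon$ and $T$ passes over the data, the optimal number of secret random bits is
\[ d\,\big/\,2^{\Theta\left((\log s)^{1/3}(\log T)^{2/3}\right)}, \]
up to an additive $O(\log T)$.

In particular, every polynomial time mechanism with error $d^{1/2+o(1)}/\varepsilon$ needs $d^{1-o(1)}$ secret bits, almost as many as the Gaussian mechanism. In time $2^{O(\log^{3/2}d)}$, on the other hand, $O(\log^{3/2}d)$ secret bits suffice for error $\widetilde O(\sqrt d/\varepsilon)$. The lower bound is unconditional and assumes nothing about the distribution of the noise.
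\end{abstract}

\section{Introduction}
A differentially private mechanism \cite{DMNS06} publishes statistics whose distribution barely depends on any one record. To do so it needs coins that the adversary cannot see, and real systems need a great many. Estimates run to terabytes for the 2020 census \cite{GL20} and to petabytes for the private training of a language model (see \cite{KP26}).

Canonne, Su and Vadhan \cite{CSV25} asked how many coins are necessary. They found that $d$ counting queries can be answered with $O(\log d)$ random bits at the cost of a larger error, and that about $\log d$ bits are needed when $\varepsilon$ is very small. Ghentiyala \cite{Ghe26} obtained almost the same tradeoff in polynomial time. Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26} then achieved pure privacy with $O(\log d)$ bits and error $O(d/\varepsilon)$, or $O(d\log d/\varepsilon)$ in polynomial time. Kalinin and Pagh \cite{KP26} separated public randomness from secret randomness, and reduced the secret part to a constant number of bits per query at Gaussian accuracy.

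It is tempting to conclude that randomness can always be saved, and saved efficiently. However, the mechanisms with logarithmic randomness treat all $d$ queries as one batch. Many private algorithms are adaptive: a program, which we call the \emph{analyst}, computes each query from the previous noisy answers. The curator runs this program itself, so it may try several answers and look ahead before it publishes anything. Can it use this freedom to batch adaptive queries, and at what cost in time?

We answer this question for black-box analysts, with upper and lower bounds that agree up to a constant in the exponent. At near-optimal accuracy, polynomial time saves only a factor $d^{o(1)}$ in randomness, while a specific quasi-polynomial time saves almost everything.

The closest earlier lower bound that we know is due to Cohen et al.\ \cite{CKM26}. In adaptive data analysis, they show that an online mechanism with $n$ samples and $b$ random bits fails after $O(n\log n+b)$ queries from an analyst tailored to it. That model allows neither looking ahead nor public randomness that is independent of the analyst, and running time plays no role in it.

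\subsection{Our results}
Logarithms are binary unless written $\ln$. Fix a constant $c_0\ge3$. Throughout the paper $d$ is sufficiently large,
\[ 1/d\le\varepsilon\le1,\qquad \delta=d^{-c_0},\qquad \log^2d\le s\le d,\qquad T\ge d^{C_0}, \]
where $C_0\ge3$ and all implicit constants depend only on $c_0$. We write
\[ \Phi=(\log s)^{1/3}(\log T)^{2/3}. \]
The expected and worst-case numbers of secret bits of $\cM$ are $R(\cM)$ and $R_0(\cM)$. Section~\ref{sec:prelims} has the definitions. For scale, the Gaussian mechanism has error $O(\sqrt d\log d/\varepsilon)$, and error $\widetilde\Omega(\sqrt d/\varepsilon)$ is unavoidable with any amount of randomness \cite{BUV14}.

We first recall the tradeoff for fixed queries. Here $\widetilde O$ hides powers of $\log d$.

\begin{theorem}[\cite{Ghe26}]\label{thm:old}
There is an $(\varepsilon,\delta)$-differentially private mechanism for $d$ fixed counting queries that runs in expected polynomial time, has error $\widetilde O(s\sqrt d/\varepsilon)$, and uses $\widetilde O(d/s)$ random bits in expectation.
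\end{theorem}

This mechanism rounds to a randomly shifted grid. If every query gets its own public shift, in the spirit of \cite{KP26}, it also answers adaptive queries with $\widetilde O(d/s)$ secret bits. Our two theorems show that the best possible saving is a factor $2^{\Theta(\Phi)}$.

\begin{theorem}\label{thm:upper}
There is an $(\varepsilon,\delta)$-differentially private, $(s\sqrt d/\varepsilon,0)$-accurate mechanism $\cM$ for $d$ adaptive counting queries that makes $T$ passes, runs in time $\poly(T,|x|)$, uses $\poly(d)$ public bits, and satisfies
\[ R_0(\cM)\le d\cdot2^{-\Omega(\Phi)}+O(\log T). \]
Its answers are within statistical distance $\delta$ of those of a discrete Gaussian mechanism.
\end{theorem}

\begin{theorem}\label{thm:lower}
Every $(\varepsilon,\delta)$-differentially private, $(s\sqrt d/\varepsilon,1/2)$-accurate mechanism $\cM$ for $d$ adaptive counting queries that makes $T$ passes satisfies
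\[ R(\cM)\ge d\cdot2^{-O(\Phi)}-1. \]
This holds with unlimited public randomness and unlimited computation between calls to the analyst.
\end{theorem}

Three cases show the shape of the tradeoff.
\begin{enumerate}
\item If $T=\poly(d)$ and the error is $d^{1/2+o(1)}/\varepsilon$, then $d^{1-o(1)}$ secret bits are necessary.
\item For every $s$ there is a threshold at $\log T=\Theta(\log^{3/2}d/\sqrt{\log s})$. Below it, more than $d^{0.99}$ secret bits are necessary. Above it, $O(\log^{3/2}d)$ suffice.
\item For fixed $\eta>0$, error $d^{1/2+\eta}/\varepsilon$ is possible with $O(\log d)$ secret bits and $d^{O(1/\sqrt\eta)}$ passes. As $\eta\to0$, this exponent has the optimal order.
\end{enumerate}

The public string in Theorem~\ref{thm:upper} is drawn after the analyst is fixed. For analysts with short descriptions it can be replaced by polynomial advice. The bound then applies to all coins, as in \cite{CSV25,Ghe26}.

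\begin{corollary}\label{cor:advice}
Restrict to a family of at most $2^S$ analysts and to datasets of at most $n$ records. With one fixed advice string of length $\poly(S,n,d)$, the accuracy and time bounds of Theorem~\ref{thm:upper} hold with $(\varepsilon,2\delta)$-differential privacy, no public randomness, and $O(\log(Snd))$ additional random bits.
\end{corollary}

Theorem~\ref{thm:lower} is a black-box bound. It does not rule out savings that exploit the code of a particular analyst.

\subsection{Technique}
\paragraph{The mechanism.}
Suppose that every prefix $z$ of a private transcript had probability about $2^{-K(z)}$, for a function $K$ that does not depend on the data. We could then use public hash functions to keep about a $2^{-K(z)}$ fraction of the prefixes, with a little slack. At all times only a short list of likely prefixes would survive. We could follow all of them, and spend a few secret bits at the end to choose one. This is private because the same distribution arises, approximately, by drawing the transcript first and the hash functions afterwards.

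Gaussian transcripts do not have this property, since their log-probability wanders like a random walk. Our remedy is to make the mechanism \emph{privately release its own log-probability} as it runs. We do this on a binary tree of depth $J$ over each segment of $2^J$ queries, with noise of width $r$. Each release must also account for the probability of the releases below it, so the privacy cost is multiplied by $1+O(1/r^2)$ at every level. The released values track the log-probability to within about $rJ$. We can therefore afford $J/r^2\approx\log s$ and $rJ\approx\log T$, which gives $J\approx\Phi$.

\paragraph{The lower bound.}
We use a random analyst that walks down a binary tree, with an independent bias at every vertex. Let $\ell_t$ be the log-probability of the first $t$ steps of the walk, given the biases outside the subtree it has reached. Accuracy forces this probability to depend on each bias along the path. Privacy forces the dependence to be smooth, in the sense of Fisher information. A mechanism with few secret bits and few passes also has $\ell_t$ nearly constant, within $O(\log T)$, over long intervals.

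These three properties conflict. At each scale, one of two things happens. Either the sensitivity of the walk to the biases grows by a large factor, or we can perturb the biases in one interval so as to raise all later values of $\ell_t$ while hardly changing their joint law. In the second case the maxima of $\ell_t$ over nearby intervals must fluctuate, so the overall maximum grows. Privacy permits the first outcome only $O(\log s)$ times, and the second can contribute only $O(\log T)$ in total.

\paragraph{Earlier ideas.}
Pruning by hashing is familiar from sequential decoding \cite{Fan63} and correlated sampling \cite{BGH23}. Shared randomness is used to compress private mechanisms in \cite{LCOL24}. Our tree is modeled on the binary tree mechanism for continual counting \cite{DNPR10,CSS11}. The $\log^{3/2}$ error of that problem, recently proved optimal \cite{BDL26}, guided us to the exponent, although we use no result about it. Our bound on Fisher information is a fingerprinting argument \cite{BUV14,DSS15}, and the device of hiding the queries' values outside the dataset follows \cite{HU14}. Corollary~\ref{cor:advice} uses Newman's argument \cite{New91}.

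\section{Preliminaries}\label{sec:prelims}
\subsection{Adaptive counting queries}
Records lie in $\cX=\{0,1\}^d$, and a dataset is a finite sequence $x\in\cX^*$. An \emph{analyst} is a function $\cA:\Z^{<d}\times\cX\to\{0,1\}$. After answers $a_{<t}$, the true answer to its next query is
\[ q(a_{<t},x)=\sum_i\cA(a_{<t},x_i). \]
The problem of \cite{CSV25,Ghe26} is the case in which $\cA(a_{<t},u)$ is the $t$-th bit of $u$.

A \emph{mechanism} receives $x$, oracle access to $\cA$, a uniformly random public string and secret fair coins. It outputs $a\in\Z^d$. It \emph{makes $T$ passes} if every run calls $\cA$ at most $T(|x|+1)$ times, on arguments of its choice. It is \emph{$(\alpha,\beta)$-accurate} if, for all $\cA$ and $x$,
\[ \PP\big[\max_t|a_t-q(a_{<t},x)|>\alpha\big]\le\beta. \]

\subsection{Differential privacy}
Two datasets are neighbors if one is obtained from the other by deleting a record. We write $\cM^{\cA}(x)$ for the pair consisting of the public string and the answers.

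\begin{definition}
$\cM$ is $(\varepsilon,\delta)$-differentially private, or $(\varepsilon,\delta)$-DP, if for every analyst $\cA$, all neighbors $x,x'$ and every event $E$,
\[ \PP[\cM^\cA(x)\in E]\le e^\varepsilon\,\PP[\cM^\cA(x')\in E]+\delta. \]
\end{definition}

\begin{lemma}[see \cite{DR14,Ghe26}]\label{lem:dp}
Let $\cM$ be $(\varepsilon,\delta)$-DP.
\begin{enumerate}
\item[(a)] Any randomized function of its output that does not use the data is $(\varepsilon,\delta)$-DP.
\item[(b)] For datasets that differ by $k$ deletions, the defining inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.
\item[(c)] A mechanism whose output is within statistical distance $\gamma$ of that of $\cM$ on every input is $(\varepsilon,\delta+(e^\varepsilon+1)\gamma)$-DP.
\end{enumerate}
\end{lemma}

\subsection{Randomness complexity}
$R(\cM)$ is the supremum over $\cA$ and $x$ of the expected number of secret coins read, where the expectation includes the public string. $R_0(\cM)$ is the largest number read on any run. We use the fact that an output generated from $R$ fair coins in expectation has entropy at most $R$ bits \cite{KY76}.

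\subsection{Discrete Gaussian}
The distribution $\mathcal N_\Z(\sigma^2)$ gives $y\in\Z$ probability proportional to $e^{-y^2/2\sigma^2}$.

\begin{lemma}[\cite{CKS20}]\label{lem:gauss}
If $Y\sim\mathcal N_\Z(\sigma^2)$, then $\PP[|Y|\ge t]\le2e^{-t^2/2\sigma^2}$ for $t\ge 0$. For every real $\mu$,
\[ \sum_{y\in\Z}e^{-(y-\mu)^2/2\sigma^2}\le\sum_{y\in\Z}e^{-y^2/2\sigma^2}\le1+\sqrt{2\pi}\,\sigma. \]
\end{lemma}

Let $P,Q$ be the laws of $q+Y$ and $q'+Y$, for integers with $|q-q'|\le1$. Completing the square and applying the lemma gives, for every real $\lambda$,
\begin{equation}\label{eq:gauss}
\sum_yP(y)^{1+\lambda}Q(y)^{-\lambda}\le e^{\lambda(\lambda+1)(q-q')^2/2\sigma^2}\le e^{\max(1,\lambda^2)/\sigma^2}.
\end{equation}

\section{The upper bound}\label{sec:upper}
We describe the mechanism and then treat its privacy, complexity and accuracy in turn.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
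Use Mechanism~\ref{m4} below, and apply Lemmas~\ref{lem:privacy}, \ref{lem:complexity} and~\ref{lem:accuracy}.
\end{proof}

\subsection{The algorithm}
By adding dummy queries we may assume that $d$ is a power of two. Let $c>0$ be a small constant and $C_1$ a large absolute constant. Set
\[ J=\min\{\log d,\lceil c\Phi\rceil\},\quad r=\Big\lceil\sqrt{4C_1J/\ln s}\Big\rceil,\quad \lambda_0=\frac{\ln(2e/\delta)}{\varepsilon},\quad \sigma=\lambda_0\sqrt d\,s^{1/8},\quad \gamma=\frac\delta{40d}. \]

We need a second noise distribution. Let $\pi$ be the probability mass function on $\Z$ proportional to
\[ (r+40-|k|)^2\ \text{ for }|k|\le r,\qquad 1600\,(20/21)^{|k|-r}\ \text{ for }|k|\ge r. \]
Extend $\pi$ to $\mathbb R$ by linear interpolation.

\begin{lemma}\label{lem:noise}
For each real $\mu$, the map $k\mapsto\pi(k-\mu)$ is a probability mass function on $\Z$. Moreover:
\begin{enumerate}
\item[(a)] $|\pi'|\le\pi/19$ off the integers, and $\log(1/\pi(\xi))\le O(r)+|\xi|$ for all $\xi$;
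\item[(b)] $\sum_k\pi'(k-\mu)^2/\pi(k-\mu)=O(1/r^2)$ for $\mu\notin\Z$;
\item[(c)] $\sum_k\pi(k-\mu)e^{|k-\mu|/50}\le e^{O(r)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map is a mixture of the translates of $\pi$ by $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$. The normalizing constant is $\Theta(r^3)$, so $\pi(0)=\Omega(1/r)$. Adjacent weights have ratio at most $(41/40)^2<1+1/19$, which gives (a). Before normalization, each unit interval in $[-r,r]$ contributes at most $5$ to the sum in (b), and the tails contribute $O(1)$ in total. Part (c) follows from $\ln(21/20)>1/50$.
\end{proof}

We now give four mechanisms. The first three serve only to analyze the fourth.

\begin{mechanism}\label{m1}
Answer each query with its true value plus fresh noise from $\mathcal N_\Z(\sigma^2)$.
\end{mechanism}

The next mechanism inserts integers called \emph{checkpoints} between the answers. The analyst never sees them. For a contiguous piece $z$ of the transcript, let $P_x(z)$ be its probability on dataset $x$ given everything before it. Let $K(z)$ be the sum of its checkpoints, and define its \emph{residual} by
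\[ e_x(z)=\log(1/P_x(z))-K(z). \]

\begin{mechanism}\label{m2}
A block of level $0$ is one answer, produced as in Mechanism~\ref{m1}. To produce a block of level $j\ge1$, produce two blocks $z',z''$ of level $j-1$, and then append a checkpoint $k$ with probability $\pi(k-e_x(z')-e_x(z''))$. Produce $d/2^J$ consecutive blocks of level $J$, called \emph{segments}.
\end{mechanism}

For a block $z=(z',z'',k)$, put $\xi(z)=k-e_x(z')-e_x(z'')$. The definitions give
\begin{equation}\label{eq:residual}
e_x(z)=\log\big(1/\pi(\xi(z))\big)-\xi(z).
\end{equation}
Thus a checkpoint replaces the residuals below it by a function of its own noise.

A segment has $N=2^{J+1}-1$ symbols. Each of its prefixes splits into at most $J+1$ maximal complete blocks, which we call its \emph{parts}. At most two parts have level $0$. Let $W_0=C_2(rJ+\log d)$ for a large constant $C_2$. Call a prefix \emph{typical} for $x$ if
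\begin{enumerate}
\item[(i)] each of its answers has error at most $\sigma\sqrt{2\ln(4d/\gamma)}$, and
\item[(ii)] for it and for each shorter prefix, the sum of $|\xi|$ over the parts of positive level is at most $W_0$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
After any history, the next segment is typical with probability at least $1-\gamma$. There is an integer $W=\Theta(rJ+\log d)$ such that, for every typical prefix $z$, we have $|e_x(z)|\le W$, all checkpoints of $z$ lie in $[-W,W]$, and the symbols that extend $z$ typically lie in an interval of length less than $2^W$.
\end{lemma}
\begin{proof}
Condition (i) fails with probability at most $\gamma/2$ by Lemma~\ref{lem:gauss}. Fix a prefix length. Applying Lemma~\ref{lem:noise}(c) to the parts in order gives $\E\exp(\sum|\xi|/50)\le e^{O(rJ)}$. Markov's inequality and a union bound over the $N$ lengths show that (ii) fails with probability at most $\gamma/2$.

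In a typical prefix, a part of level $0$ has residual $O(\log d)$, by (i) and Lemma~\ref{lem:gauss}. By \eqref{eq:residual} and Lemma~\ref{lem:noise}(a), the absolute residuals of all parts sum to $O(W_0)$. A checkpoint equals its $\xi$ plus the residuals of two parts of the preceding prefix, so it is $O(W_0)$ too. Finally, the error bound in (i) is $\poly(d)$.
\end{proof}

Put $W_1=W+\lceil\log(N/\gamma^2)\rceil$. A \emph{node} of depth $t$ consists of a prefix $z=(z_1,\dots,z_t)$ of a segment together with \emph{pads} $u_0\in\{0,1\}^{W_1}$ and $u_1,\dots,u_t\in\{0,1\}^W$. Its \emph{weight} is
\[ w=2^{-W_1-e_x(z)}=2^{K(z)-W_1}P_x(z). \]
Typical nodes have weight between $2^{-W_1-W}$ and $\gamma^2/N$. Encode a node by its pads and its symbols modulo $2^W$. By Lemma~\ref{lem:typical}, distinct typical nodes of the same depth have distinct encodings.

For each segment, the public string specifies independent random affine maps $h_1,\dots,h_N$ over $\mathbb F_2$, from encodings to $\{0,1\}^{2W}$. The values of each map are uniform and pairwise independent. Let $k_t$ be $z_t$ truncated to $[-W,W]$ if position $t$ is a checkpoint, and let $k_t=0$ otherwise. A node of depth $t$ \emph{passes} if the first $W+k_t$ bits of its value under $h_t$ are zero. This test does not involve $x$.

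\begin{mechanism}\label{m3}
Run Mechanism~\ref{m2}. For each segment, draw uniform pads, and then draw $h_1,\dots,h_N$ conditioned on the resulting nodes of depths $1,\dots,N$ all passing. Output the hash functions and the answers.
\end{mechanism}

\begin{mechanism}\label{m4}
Read the hash functions from the public string. Produce each segment as follows.
\begin{enumerate}
\item Let $\mathcal L_0$ be the list of all $2^{W_1}$ nodes of depth $0$.
\item For $t=1,\dots,N$, let $\mathcal L_t$ be the list of typical children of nodes in $\mathcal L_{t-1}$ that pass. Let $Z_t$ be its total weight. If $Z_t=0$ or $Z_t>2$, \emph{abort}.
\item Choose one node of $\mathcal L_N$ with probability proportional to its weight, and take its symbols as the segment.
\end{enumerate}
After an abort, answer all remaining queries exactly.
\end{mechanism}

Only Step 3 uses secret coins. There the list has at most $2^{W_1+W+1}$ members. We round the cumulative probabilities to $W_1+W+1+\lceil\log(1/\gamma)\rceil=O(W)$ binary places and read that many coins. This changes the law of the choice by at most $\gamma$.

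\begin{lemma}\label{lem:close}
On every input, the outputs of Mechanisms~\ref{m3} and~\ref{m4} are within statistical distance $4\gamma d$.
\end{lemma}
\begin{proof}
By coupling the segments one at a time, it suffices to prove the bound $4\gamma$ for one segment after a common history.

Take a node of weight $w$ and a typical next symbol of conditional probability $p$. This gives $2^W$ children. Each has weight $wp2^{k_t}$ and passes with probability $2^{-W-k_t}$, so their expected contribution to $Z_t$ is $wp$. Hence $Z_t=1-D_t+M_t$, where $M_t$ is a martingale starting at $0$, and $D_t\ge0$ is the weight lost so far to atypical symbols. The same calculation shows that $\E Z_N$ is the probability that the segment is typical. So $\E D_N\le\gamma$.

By pairwise independence, the conditional variance of $Z_t$ is at most $\gamma^2/N$ times its conditional mean. Thus $\E M_N^2\le\gamma^2$. It follows that $\E\min(1,Z_N)\ge1-2\gamma$. By Kolmogorov's maximal inequality, $\PP[\max_tZ_t>2]\le\gamma^2$.

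Now fix hash functions $h$ that cause no abort, and a node of $\mathcal L_N$ with symbols $z$ and weight $w$. Mechanism~\ref{m3} produces this pair with probability
\[ P_x(z)\,2^{-W_1-NW}\cdot\PP[h]\,2^{NW+K(z)}=\PP[h]\,w. \]
Mechanism~\ref{m4} with exact sampling produces it with probability $\PP[h]\,w/Z_N$. The common mass of the two laws is therefore at least $1-2\gamma-\gamma^2$. The rounding in Step 3 costs a further $\gamma$.
\end{proof}

Finite precision suffices. By \eqref{eq:residual} and Lemma~\ref{lem:noise}(a), a numerical error in the residuals grows by a factor of at most $3$ per level. So $O(W)$ binary places give all weights to relative error $\gamma/2$. We decide typicality and aborts from the computed values. This moves the thresholds slightly, which the proofs above allow. We charge one more $\gamma$ per segment for the weights, for a total distance of $5\gamma d=\delta/8$.

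\subsection{Privacy}
\begin{lemma}\label{lem:privacy}
Mechanism~\ref{m4} is $(\varepsilon,\delta)$-DP.
\end{lemma}
\begin{proof}
We show that the whole transcript of Mechanism~\ref{m2} is $(\varepsilon,\delta/2)$-DP. The same then holds for Mechanism~\ref{m3} by Lemma~\ref{lem:dp}(a), and Lemma~\ref{lem:dp}(c) with distance $\delta/8$ finishes the proof.

Fix neighbors $x,x'$. Expectations refer to the run on $x$, after an arbitrary history. The privacy loss of a block is
\[ L(z)=\ln\frac{P_x(z)}{P_{x'}(z)}=(e_{x'}(z)-e_x(z))\ln2. \]
Put $v_j=\sigma^{-2}2^j(1+C_1/r^2)^j$. For real $\lambda$ write $b=\max(1,|\lambda|)$. We claim that a block of level $j$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda L}\le e^{v_jb^2}\qquad\text{whenever }v_jb^2\le1.
\end{equation}
For $j=0$ this is \eqref{eq:gauss}.

For $j\ge1$, write $L=S+\eta$, where $S=L(z')+L(z'')$ and $\eta$ is the loss of the checkpoint. Condition on $z',z''$. The centers of the checkpoint under $x$ and $x'$ differ by $S/\ln2$, and $\eta$ is, up to sign, the integral of $\pi'/\pi$ over an interval of that length. Lemma~\ref{lem:noise}(a) gives $|\eta|\le|S|/10$, and shows that $\pi$ varies by a factor of at most $e^{|S|/10}$ on this interval. Cauchy--Schwarz and Lemma~\ref{lem:noise}(b) then give
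\[ \E\eta^2\le O(r^{-2})\,S^2e^{|S|/10}. \]
Taylor's theorem gives $e^{\lambda\eta}-1+\lambda(e^{-\eta}-1)\le b^2\eta^2e^{b|\eta|}$. Since $\E e^{-\eta}=1$, we get $\E e^{\lambda\eta}\le1+O(r^{-2})b^2S^2e^{b|S|/5}$. Removing the conditioning,
\begin{equation}\label{eq:step}
\E e^{\lambda L}\le\E e^{\lambda S}+O(r^{-2})\,b^2\,\E\big[S^2e^{1.2b|S|}\big].
\end{equation}

By induction the first term is at most $e^{2v_{j-1}b^2}$. Let $\lambda_*=v_{j-1}^{-1/2}$. Then $\lambda_*\ge\sqrt2\,b$, so $1.2b\le0.85\lambda_*$. The induction hypothesis at $\pm\lambda_*$ gives $\E e^{\lambda_*|S|}\le2e^2$. Hence the last expectation in \eqref{eq:step} is $O(\lambda_*^{-2})=O(v_{j-1})$. The implicit constants do not depend on $C_1$, so \eqref{eq:mgf} follows once $C_1$ is large enough.

Our parameters satisfy
\[ \frac d{2^J}\,v_J\lambda_0^2\le s^{-1/4}e^{C_1J/r^2}\le1. \]
Applying \eqref{eq:mgf} to every segment, the total loss satisfies $\E e^{\lambda_0L}\le e$. Therefore $\PP[L>\varepsilon]\le e^{1-\lambda_0\varepsilon}=\delta/2$, which implies $(\varepsilon,\delta/2)$-DP.
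\end{proof}

\subsection{Time and randomness complexity}
\begin{lemma}\label{lem:complexity}
Mechanism~\ref{m4} meets the bounds on passes, time, public bits and secret bits in Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
We have $W=O(J^{3/2}/\sqrt{\log s}+\log d)=O(c^{3/2}\log T+\log d)$. The lists contain $2^{O(W)}$ nodes in total. Expanding a node takes at most one pass and examines at most $2^{2W}$ children. For small $c$ and large $C_0$, this is at most $T$ passes and time $\poly(T,|x|)$. The public string describes fewer than $2d$ affine maps on $O(dW)$ bits.

Each segment reads $O(W)=O(\log T)$ secret bits, and there are at most $1+d2^{-c\Phi}$ segments. Since $\log T\le\Phi^{3/2}$, the total is $d2^{-\Omega(\Phi)}+O(\log T)$.
\end{proof}

\subsection{Accuracy}
\begin{lemma}\label{lem:accuracy}
Mechanism~\ref{m4} is $(s\sqrt d/\varepsilon,0)$-accurate, and its answers are within statistical distance $\delta$ of those of Mechanism~\ref{m1}.
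\end{lemma}
\begin{proof}
Every answer is exact or satisfies (i). Its error is therefore $O(s^{1/8}\sqrt d\log^{3/2}d/\varepsilon)$, which is $o(s\sqrt d/\varepsilon)$ because $s\ge\log^2d$. The answers of Mechanisms~\ref{m1}, \ref{m2} and~\ref{m3} have the same law, so Lemma~\ref{lem:close} gives the second claim.
\end{proof}

The only property of counting queries used in this section is that they are integer valued and have sensitivity one.

\section{The lower bound}\label{sec:lower}
We first turn a mechanism into a smooth probability density. We then prove a statement about all such densities, and apply it in Section~\ref{sec:finish}. The parameters of Section~\ref{sec:upper} are no longer in use.

Let $\cM$ be as in Theorem~\ref{thm:lower}. We may assume that $\Phi\le c\log d$ for a small constant $c$, since otherwise the bound is trivial. As $\log s\le\Phi$, this gives $s\le d^{1/10}$ and $\log T\le\log^{3/2}d$.

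\subsection{The hard instance}
Let $\TT=\mathbb R/2\pi\Z$. We give $\TT$ the uniform probability measure, and $\{\pm1\}$ the counting measure.

\begin{definition}
A \emph{process} of length $N$ is a sequence of steps $(Y_t,Z_t,O_t)\in\{\pm1\}\times\TT\times\TT^{m_t}$, for $t=1,\dots,N$, with a smooth and strictly positive joint density $f$. Step $t$ is \emph{confined} if $Y_t\sin Z_t\ge-1/2$. We write $\cF_t$ for the $\sigma$-field of the first $t$ steps, $f_t$ for their density, and $\ell_t=\ln f_t$. The \emph{Fisher information} is $\cI(f)=\E|\nabla\ln f|^2$.
\end{definition}

Gradients and divergences always refer to the coordinates $Z_t$ only. Given the first $a$ steps, the steps $a+1,\dots,a'$ again form a process, and its log-densities are $\ell_t-\ell_a$. Differentiation under the integral gives
\begin{equation}\label{eq:score}
\partial_{Z_i}\ell_t=\E[\partial_{Z_i}\ln f\mid\cF_t]\qquad(i\le t).
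\end{equation}

Put $k=\lfloor1/\varepsilon\rfloor$ and $n=\lceil32s\sqrt d\rceil$, so that the permitted error is at most $nk/16$. Draw distinct uniform \emph{names} $u_1,\dots,u_n\in\cX$. The dataset $x$ contains $k$ copies of each name.

For each vertex $v\in\{\pm1\}^{<d}$ of the binary tree, draw an independent uniform angle $z_v\in\TT$. Given the angles, draw independent signs $X_{v,i}$, for $i\le n$, with mean $\frac12\sin z_v$. We call $X_i=(X_{v,i})_v$ the $i$-th \emph{row}.

A list of answers defines a path $Y$, with $Y_t=+1$ exactly when $a_t\ge nk/2$. The analyst is given by $\cA(a_{<t},u_i)=(1+X_{v,i})/2$ for $v=Y_{<t}$, and it is zero on all other records.

Run $\cM$. With probability $2^{-\lceil\log d\rceil}$, replace the resulting path by a uniform one. This uses $O(1)$ further secret bits in expectation, and from now on $Y$ is the modified path. Let $\omega$ consist of the names and the public string. Define
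\[ p_t(v,z)=\PP[Y_{\le t}=v\mid z,\omega],\qquad p_t=p_t(Y_{\le t},z). \]
For fixed $\omega$ and $v$, the function $p_t(v,\cdot)$ is a strictly positive trigonometric polynomial.

Let $Z_t=z_{Y_{<t}}$, and let $O_t$ list the angles in the subtree rooted at the sibling of $Y_{\le t}$. For each path this merely reorders the angles. So for each $\omega$ we obtain a process of length $d$, with density $f=p_d$. Its marginal $f_t(v,z)$ is the average of $p_t(v,z)$ over the angles in the subtree rooted at $v$.

\begin{lemma}\label{lem:instance}
The following hold, with probabilities and expectations taken over $\omega$ as well.
\begin{enumerate}
\item[(a)] All steps are confined with probability at least $1/2-o(1)$.
\item[(b)] With probability $1-o(1)$, we have $|\ell_t-\ln p_t|\le3\ln T$ for all $t$.
\item[(c)] $\E\,\cI(f)\le4n^2$.
\item[(d)] $\E\ln(1/p_d)\le R(\cM)+O(n)$.
\end{enumerate}
\end{lemma}
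\begin{proof}
Say that the run \emph{enters} $v$ if $Y$ begins with $v$, or if $\cM$ calls $\cA$ on answers whose path begins with $v$. Until the first such call, the run sees no sign from the subtree of $v$. So, given $\omega$, this event is determined by the secret coins and the signs outside that subtree. At each depth, at most $T(nk+1)+1\le T^2$ vertices are entered.

\emph{(a)} Let $\bar X_v$ be the average of the signs at $v$. Given $z$ and $\omega$, the event $|\bar X_v-\frac12\sin z_v|>1/8$ has probability at most $2e^{-n/128}$ and is independent of entering $v$. It therefore occurs somewhere on the path with probability at most $2dT^2e^{-n/128}=o(1)$. The true answer at $v=Y_{<t}$ is $nk(1+\bar X_v)/2$, so an accurate answer gives $Y_t\bar X_v\ge-1/8$. Together these imply $Y_t\sin Z_t\ge-1/2$.

\emph{(b)} Let $g(v,z)\ge p_t(v,z)$ be the conditional probability of entering $v$. Neither $g(v,z)$ nor $f_t(v,z)$ depends on the angles in the subtree of $v$. Hence, for each $\omega$,
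\[ \E\frac{p_t}{f_t}\le\sum_v\int p_t(v,z)\frac{g(v,z)}{f_t(v,z)}\,dz=\sum_v\int g(v,z)\,dz\le T^2,\qquad \E\frac{f_t}{p_t}=\sum_v\int f_t(v,z)\,dz=1. \]
Apply Markov's inequality and a union bound over $t$.

For (c) and (d), let $Q_i$ be the law of $(\omega,z,X,Y)$ when we delete the copies of $u_i$ from $x$ and also make the analyst zero on $u_i$. Under $Q_i$, the path is independent of $X_i$ given $\omega$, $z$ and the other rows. This run has no access to $u_i$, so it calls the analyst on $u_i$ with probability at most $T^2/(2^d-n)$. Unless it does so, it coincides with the run on the same dataset and the original analyst. Lemma~\ref{lem:dp}(b) now gives, for every event $E$,
\begin{equation}\label{eq:remove}
\PP[E]\le e\,Q_i[E]+1/d.
\end{equation}

\emph{(c)} Let $\xi_{v,i}=\partial_{z_v}\ln(1+\frac12X_{v,i}\sin z_v)$. Given $z$, these variables are independent, centered and at most $1$ in absolute value. We have
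\[ \partial_{Z_t}\ln f=\E\Big[\sum_i\xi_{Y_{<t},i}\Bigm|Y,z,\omega\Big]. \]
Let $\theta=\theta(Y,z,\omega)$ be a unit vector in the direction of $\nabla\ln f$, and put $F_i=\sum_t\theta_t\xi_{Y_{<t},i}$. Then $|\nabla\ln f|=\E[\sum_iF_i\mid Y,z,\omega]$, so $\E\,\cI(f)\le n\sum_i\E F_i^2$. Always $F_i^2\le d$, and under $Q_i$ the mean of $F_i^2$ is at most $1$. Integrating \eqref{eq:remove} over the level sets of $F_i^2$ gives $\E F_i^2\le e+1\le4$.

\emph{(d)} The left side is the entropy $H(Y\mid z,\omega)$ in nats. Let $V_i$ consist of $\omega$, $z$ and the rows other than $X_i$. The rows are independent given $z$, so
\[ H(Y\mid z,\omega)\le H(Y\mid X,z,\omega)+\sum_iI(Y;X_i\mid V_i). \]
The first term is at most $R(\cM)+O(1)$. Let $E$ be the event that $\PP(Y\mid V_i,X_i)>2e\,Q_i(Y\mid V_i)$. Then $e\,Q_i[E]\le\PP[E]/2$, and \eqref{eq:remove} gives $\PP[E]\le2/d$. Therefore
\[ I(Y;X_i\mid V_i)\le\E\ln\frac{\PP(Y\mid V_i,X_i)}{\frac12Q_i(Y\mid V_i)+2^{-d-1}}\le\ln(4e)+\frac2d(d+1)\ln2=O(1).\qedhere \]
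\end{proof}

\subsection{Noise stability}
Fisher information is sensitive to rare events and to tiny oscillations, so our induction uses a bounded substitute. Let $H_\tau$ be the operator that averages a function over the shift $Z\mapsto Z+\sqrt\tau g$, where $g$ is a standard Gaussian vector. It multiplies the Fourier coefficient of frequency $\kappa\in\Z^N$ by $e^{-\tau|\kappa|^2/2}$. So both $H_\tau$ and $\mathrm{Id}-H_\tau$ are positive semidefinite contractions on $L^2$. For a process $f$ and an event $\Omega$, define
\[ \Stab_\tau(\Omega)=\big\langle\one_\Omega\sqrt f,\,H_\tau(\one_\Omega\sqrt f)\big\rangle,\qquad \nu_\tau=1-\big\langle\sqrt f,H_\tau\sqrt f\big\rangle. \]

\begin{lemma}\label{lem:stab}
Every process has the following properties.
\begin{enumerate}
\item[(a)] $\Stab_\tau(\Omega)\le\min(\PP[\Omega],1-\nu_\tau)$, and $\PP[\Omega]-2\sqrt{\Stab_\tau(\Omega)}\le\nu_\tau\le\tau\cI(f)/8$.
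\item[(b)] Split the process into $K$ consecutive pieces, and let $\Omega_j$ depend on the first $j$ pieces. Suppose that, after every history, $\Omega_j$ has stability at most $\theta$ in the conditional process of piece $j$. Then $\Stab_\tau(\bigcap_j\Omega_j)\le\theta^K$.
\item[(c)] If $\nu_\tau\le1/4$, there is a process $h$ within statistical distance $\sqrt{2\nu_\tau}$ of $f$ such that $\cI(h)\le16\nu_\tau/\tau$.
\item[(d)] There is a smooth vector field $u$ with $|u|\le\sqrt\tau$ and $|\dv u|\le1$ everywhere, and with $\E[-\dv u]\ge\nu_\tau$. For a conditional process, $u$ is also smooth in the history.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varphi=\sqrt f$ and $\psi=\one_\Omega\varphi$.

\emph{(a)} The first bound holds because $\|\psi\|^2=\PP[\Omega]$ and $0\le\psi\le\varphi$. Expanding $\langle\varphi-\psi,(\mathrm{Id}-H_\tau)(\varphi-\psi)\rangle\ge0$ gives $\nu_\tau\ge\PP[\Omega]-2\langle\varphi,H_\tau\psi\rangle$. By Cauchy--Schwarz, $\langle\varphi,H_\tau\psi\rangle\le\sqrt{\Stab_\tau(\Omega)}$. Parseval's identity gives $\nu_\tau\le\tau\|\nabla\varphi\|^2/2=\tau\cI(f)/8$.

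\emph{(b)} For $\Omega=\bigcap_j\Omega_j$, factor $\psi(x,x_K)=\psi_1(x)\psi_2(x,x_K)$, where $x$ denotes the first $K-1$ pieces. For any two histories $x,x'$, Cauchy--Schwarz gives $\langle\psi_2(x,\cdot),H_\tau\psi_2(x',\cdot)\rangle\le\theta$. As $\psi_1\ge0$, we get $\langle\psi,H_\tau\psi\rangle\le\theta\langle\psi_1,H_\tau\psi_1\rangle$. Now use induction on $K$.

\emph{(c)} Take $\sqrt h=H_\tau\varphi/\|H_\tau\varphi\|$. We have $1-\nu_\tau\le\|H_\tau\varphi\|\le1$, so $\langle\sqrt f,\sqrt h\rangle\ge1-\nu_\tau$. The statistical distance is thus at most $\sqrt{1-(1-\nu_\tau)^2}\le\sqrt{2\nu_\tau}$. The inequality $te^{-t}\le2(1-e^{-t/2})$ gives $\tau\|\nabla H_\tau\varphi\|^2\le2\nu_\tau$. Hence $\cI(h)=4\|\nabla\sqrt h\|^2\le16\nu_\tau/\tau$.

\emph{(d)} Suppressing the coordinates other than $Z$, set
\[ \chi_g(Z)=\frac{f(Z+\sqrt\tau g)-f(Z)}{f(Z+\sqrt\tau g)+f(Z)},\qquad u(Z)=\frac{\sqrt\tau}2\,\E_g\Big[g\int_0^1\chi_g(Z-t\sqrt\tau g)\,dt\Big]. \]
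Since $|\chi_g|\le1$, the component of $u$ along any unit vector is at most $\sqrt\tau$. The fundamental theorem of calculus gives $\dv u=\frac12\E_g[\chi_g(Z)-\chi_g(Z-\sqrt\tau g)]$, so $|\dv u|\le1$. Finally, since $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$,
\[ \E[-\dv u]=\tfrac12\E_g\int\chi_g\cdot\big(f(\cdot+\sqrt\tau g)-f\big)\ge\tfrac12\E_g\|\varphi(\cdot+\sqrt\tau g)-\varphi\|^2=\nu_\tau. \]
Smoothness in the history is clear from the formula.
\end{proof}

\subsection{Fluctuations of the maximum}
Split a process into $m=4^\Lambda$ consecutive intervals of equal length, called \emph{atoms}, and view them as the leaves of a complete $4$-ary tree. An internal vertex gives a \emph{quadruple} $(I_1,I_2,I_3,I_4)$ of consecutive intervals, each with $B$ atoms, where $B\in\{1,4,\dots,m/4\}$.

To draw a \emph{random quadruple}, choose the level uniformly and then the vertex uniformly, independently of the process. A given quadruple has probability $4B/(\Lambda m)$. Put
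\[ M(I)=\max_{t\in I}\ell_t,\qquad D=M(I_4)-M(I_2). \]

\begin{lemma}\label{lem:max}
Let $h$ be such a process. For each atom $j$, let $u_j$ be a smooth vector field that has components only in atom $j$ and depends only on the first $j$ atoms. Write $G_j=-\dv u_j$. Suppose that $|u_j|\le\sqrt\tau$, $|G_j|\le1$ and $\E G_j\ge\mu$ for all $j$. Then, for every $w>0$, a random quadruple satisfies
\[ \PP[|D|\ge w]\ge\mu-6(w+2)\sqrt{\frac{2\tau\cI(h)/m+2}\Lambda}. \]
\end{lemma}
\begin{proof}
Put $S_j=\langle u_j,\nabla\ln h\rangle-G_j$. Then $\sum_j\E S_j^2\le2\tau\cI(h)+2m$. Integration by parts gives, for every Lipschitz function $\phi$,
\begin{equation}\label{eq:parts}
\E\langle u_j,\nabla\phi\rangle=-\E[\phi S_j].
\end{equation}
The left side vanishes if $\phi$ depends only on the atoms before $j$. So $S_j$ has conditional mean zero given those atoms.

Fix a quadruple. Let $u$, $G$ and $S$ be the sums of $u_j$, $G_j$ and $S_j$ over the atoms of $I_3$. Let $S(t)=\E[S\mid\cF_t]$, and let $\widehat S$ be the value of this martingale at the end of $I_4$. For $t\in I_2$ we have $\langle u,\nabla\ell_t\rangle=0$. For $t\in I_4$, equation \eqref{eq:score} gives $\langle u,\nabla\ell_t\rangle=G+S(t)$. Almost everywhere, the gradient of a finite maximum is the gradient of one of its terms. Hence
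\[ \langle u,\nabla D\rangle\ge G-\max_{t\in I_4}|S(t)|. \]
Apply \eqref{eq:parts} to $D$ truncated to $[-w,w]$, and use Doob's $L^2$ inequality. This gives
\[ \E[G\,\one_{|D|<w}]\le w\,\E|\widehat S|+\E\max_{t\in I_4}|S(t)|\le(w+2)\sqrt{\E\widehat S^2}. \]
Since $|G|\le B$ and $\E G\ge\mu B$, we obtain
\begin{equation}\label{eq:one}
\PP[|D|\ge w]\ge\mu-(w+2)\sqrt{\E\widehat S^2/B^2}.
\end{equation}

It remains to average the last term. For $l\ge j$, let $S_{j,l}$ be the change in the conditional expectation of $S_j$ when atom $l$ is revealed. In $\widehat S$, only lags $l-j+1\le2B$ occur, and $\sum_{i\le2B}i^{-1/2}\le3\sqrt B$. Increments with different $l$ are orthogonal. Weighted Cauchy--Schwarz in $j$ therefore gives
\[ \E\widehat S^2=\sum_{l\in I_3\cup I_4}\E\Big(\sum_{j\in I_3,\,j\le l}S_{j,l}\Big)^2\le3\sqrt B\sum_{j\in I_3}\ \sum_{l:\,1\le l-j+1\le2B}\sqrt{l-j+1}\;\E S_{j,l}^2, \]
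where $j$ and $l$ range over atoms. For a fixed lag $i$, the sum of $3\sqrt{i/B}$ over powers of four $B\ge i/2$ is less than $9$. Summing over all quadruples,
\[ \sum\E\widehat S^2/B\le9\sum_{j,l}\E S_{j,l}^2=9\sum_j\E S_j^2. \]
So the average of $\E\widehat S^2/B^2$ over a random quadruple is at most $36(2\tau\cI(h)+2m)/(\Lambda m)$. Average \eqref{eq:one} and use the concavity of the square root.
\end{proof}

\subsection{Flat processes are unstable}
Fix the absolute constants
\[ \eta=10^{-6},\qquad K=14\cdot10^6,\qquad A=K^4, \]
so that $(1-\eta)^K\le\eta$. For an integer $\Lambda\ge6400A$, put
\[ m=4^\Lambda,\qquad w=\tfrac1{20}\sqrt{\Lambda/A}\ge4,\qquad \Delta=\Lambda w/100=\Theta(\Lambda^{3/2}). \]
For real $b$ and an integer $y\ge0$, let $\Omega(b,y)$ be the event that every step is confined and that $\ell_t\in[b,b+y\Delta)$ for all $t\ge1$.

\begin{lemma}\label{lem:induction}
For $r\ge0$, let $N_r=K(Km)^r$ and $\tau_{r,y}=10A^{y-r}m^{-r}$. Every process of length $N_r$ satisfies $\Stab_{\tau_{r,y}}(\Omega(b,y))\le\eta$ for all $b$ and $y$.
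\end{lemma}
\begin{proof}
The event is empty for $y=0$, so let $y\ge1$. We use induction on $r$. Conditioning on a history only shifts $b$, so the statement applies to conditional processes.

For $r=0$, consider a single step. Confinement restricts $Z_t$ to an arc of measure $2/3$. By Cauchy--Schwarz, a function supported on such an arc has at most $2/3$ of its squared norm at frequency zero. Its stability for $\tau\ge10$ is therefore at most $2/3+e^{-5}\le1-\eta$. Lemma~\ref{lem:stab}(b) completes this case.

Now assume the statement for $r$, and write
\[ \tau'=\tau_{r+1,y}=\frac{\tau_{r,y-1}}m=\frac{\tau_{r,y}}{Am}. \]
By Lemma~\ref{lem:stab}(b), it suffices to show that $\Omega=\Omega(b,y)$ has $\Stab_{\tau'}(\Omega)\le1-\eta$ in every process $f$ made of $m$ atoms of length $N_r$.

Suppose otherwise. By Lemma~\ref{lem:stab}(a) and (c), we have $\PP_f[\Omega]\ge1-\eta$, and there is a process $h$ at statistical distance $\zeta\le1.5\sqrt\eta$ from $f$ with $\cI(h)\le16\eta/\tau'$. We will bound the probability of $|D|\ge w$ under $h$ in two incompatible ways.

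For $y'\in\{y-1,y\}$, let $\Omega_j(y')$ be the event that all steps of atom $j$ are confined and have $\ln f_t\in[b,b+y'\Delta)$. Apply Lemma~\ref{lem:stab}(d) to the conditional law of atom $j$ under $f$, with $\tau=\tau_{r,y'}$. By the induction hypothesis and Lemma~\ref{lem:stab}(a), the resulting field $u_j$ has $\E_f[-\dv u_j]\ge\PP_f[\Omega_j(y')]-2\sqrt\eta$. Since $|\dv u_j|\le1$, we conclude that
\begin{equation}\label{eq:fields}
|u_j|^2\le\tau_{r,y'},\qquad \E_h[-\dv u_j]\ge\PP_f[\Omega_j(y')]-5\sqrt\eta.
\end{equation}

\emph{Step 1: the maxima fluctuate under $h$.} Take $y'=y$. Since $\Omega\subseteq\Omega_j(y)$, the lower bound in \eqref{eq:fields} is at least $0.99$. Also $2\tau_{r,y}\cI(h)/m+2\le32\eta A+2\le A$. Write $D^h$ and $D^f$ for $D$ computed from the marginals of $h$ and $f$. Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:big}
\PP_h[|D^h|\ge w]\ge0.99-9w\sqrt{A/\Lambda}=0.54.
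\end{equation}

\emph{Step 2: most atoms come near the top of the window.} Call atom $j$ \emph{low} if $\Omega_j(y-1)$ occurs. Take $y'=y-1$ in \eqref{eq:fields}, and let $u=\sum_ju_j$. Then $|u|^2\le m\tau_{r,y-1}=m^2\tau'$. Integration by parts and Cauchy--Schwarz give
\[ \E_h[-\dv u]=\E_h\langle u,\nabla\ln h\rangle\le\sqrt{m^2\tau'\,\cI(h)}\le4m\sqrt\eta. \]
So the expected fraction of low atoms under $f$ is at most $9\sqrt\eta$.

\emph{Step 3: the maxima have no room to fluctuate under $f$.} Compute $M$ from $f$, and put $\widetilde M(I)=\max\{M(I),b+(y-1)\Delta\}$. Let $\widetilde D=\widetilde M(I_4)-\widetilde M(I_2)$. Every quadruple satisfies
\[ B|\widetilde D|\le4B\,\widetilde M(I_1\cup I_2\cup I_3\cup I_4)-B\sum_{i=1}^4\widetilde M(I_i). \]
Summed over the tree, the right side telescopes to $m$ times the value of $\widetilde M$ at the root minus the sum of its values at the atoms. On $\Omega$ this is at most $m\Delta$. So on $\Omega$ the average of $|\widetilde D|$ over a random quadruple is at most $4\Delta/\Lambda=w/25$, and $|\widetilde D|\ge w/2$ has probability at most $0.08$.

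On $\Omega$, we have $D^f=\widetilde D$ unless $I_2$ or $I_4$ consists entirely of low atoms. In that case at least a quarter of the atoms of the quadruple are low. By Step 2 and Markov's inequality, this has probability at most $36\sqrt\eta$. Hence
\[ \PP_f[|D^f|\ge w/2]\le\eta+0.08+36\sqrt\eta<0.12. \]

\emph{Step 4: comparing $f$ with $h$.} Let $E_+$ and $E_-$ be the events that $h_t/f_t$ first leaves $[1/e,e]$ upwards and downwards, respectively. Summing over the exit time gives $\PP_h[E_+]\ge e\,\PP_f[E_+]$ and $\PP_h[E_-]\le\PP_f[E_-]/e$. Thus $\PP_f[E_+\cup E_-]\le3\zeta$. Outside these events, $|D^h-D^f|\le2\le w/2$. Therefore
\[ \PP_h[|D^h|\ge w]\le0.12+4\zeta<0.13, \]
which contradicts \eqref{eq:big}.
\end{proof}

Take $r=2y$, so that $\tau_{r,y}N_r=10K^{1-2y}$. Lemma~\ref{lem:stab}(a) then gives the form we need.

\begin{corollary}\label{cor:flat}
For $y\ge1$, every process of length $N=K(4^\Lambda K)^{2y}$ and every $b$ satisfy
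\[ \PP[\Omega(b,y)]\le0.002+2K^{-y}\,\cI(f)/N. \]
\end{corollary}

\subsection{Randomness complexity}\label{sec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y=\lceil\log s\rceil$. Choose $\Lambda=\Theta((\log T/y)^{2/3})$ large enough that $\Lambda\ge6400A$ and $y\Delta\ge14\ln T$. The length in Corollary~\ref{cor:flat} is then
\[ N=2^{O(y\Lambda)}=2^{O(\Phi)}. \]
This is at most $d^{1/10}$ if $c$ is small.

Divide the first $N\lfloor d/N\rfloor$ steps of the hard instance into intervals of length $N$. There are at least $d/(2N)$ of them. Choose one, $(a,a+N]$, uniformly. Let $E$ be the event that all of its steps are confined and satisfy $|\ell_t-\ell_a|<y\Delta/2$.

By \eqref{eq:score} and Jensen's inequality, the expected Fisher informations of the conditional processes on these intervals sum to at most $\E\,\cI(f)\le4n^2$. Apply Corollary~\ref{cor:flat} with $b=-y\Delta/2$, given $\omega$ and the first $a$ steps. Since $K^{-y}\le s^{-20}$ and $n^2/d=O(s^2)$, we get
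\[ \PP[E]\le0.002+16K^{-y}n^2/d\le0.01. \]

For the other direction, put $H=\E\ln(1/p_d)$. The sequence $\ln p_t$ starts at $0$ and never increases. So it drops by more than $1$ on the chosen interval with probability at most $2NH/d$. If it does not, and the event in Lemma~\ref{lem:instance}(b) holds, then $|\ell_t-\ell_a|\le6\ln T+1<y\Delta/2$ throughout the interval. With Lemma~\ref{lem:instance}(a), this gives
\[ \PP[E]\ge1/2-o(1)-2NH/d. \]

The two bounds imply $H\ge d/(5N)$. Since $n=O(d^{3/5})$ and $d/N\ge d^{9/10}$, Lemma~\ref{lem:instance}(d) yields $R(\cM)\ge d/(10N)=d\cdot2^{-O(\Phi)}$.
\end{proof}

\appendix
\section{Fixing the public string}
\begin{proof}[Proof of Corollary~\ref{cor:advice}]
Fix an analyst and an ordered pair of neighbors $x,x'$. Let $P_{x,\rho}$ be the law of the answers of Mechanism~\ref{m4} with public string $\rho$, and put
\[ \delta_\rho=\sum_a\max\{0,P_{x,\rho}(a)-e^\varepsilon P_{x',\rho}(a)\}\in[0,1]. \]
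Lemma~\ref{lem:privacy} says that $\E_\rho\delta_\rho\le\delta$.

Draw $L$ independent public strings. By Hoeffding's inequality, their average $\delta_\rho$ exceeds $2\delta$ with probability at most $e^{-2L\delta^2}$. There are $2^{O(S+nd)}$ choices of analyst and neighbors. So for some power of two $L=O((S+nd)/\delta^2)$, one list of strings works for all of them.

Use this list as the advice, and select one of its members with $\log L$ coins. The resulting mechanism is $(\varepsilon,2\delta)$-DP. The bounds on error, passes and secret bits hold for every public string, so they are unaffected.
\end{proof}

\end{document}
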